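# The minor-closed classes of matroids in which the Lagrangean relaxation of *k*-cut has bounded gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *k*-cut problem in a weighted matroid asks for a cheapest set whose deletion lowers the rank by at least $k-1$. For graphs, Ravi and Sinha showed that the Lagrangean bound given by the attack problem is within a factor 2 of the optimum.

We determine how far a constant-factor guarantee extends. The relaxation has bounded gap on a minor-closed class of matroids if and only if the class omits a uniform matroid, a cographic matroid and the dual of a bicircular matroid. No representability is assumed. For each fixed class of this kind, the relaxation can be rounded in polynomial time with an independence oracle. Every other minor-closed class has examples of rank at most $\rho$ and gap $\Omega(\log\rho)$, with $k=2$ and unit weights. The same condition decides whether large cocircuits force proportionally many disjoint bases.

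*Keywords:* Combinatorial optimization; Matroid minors; Lagrangean relaxation; Strength

## 1. Introduction

The 2-approximation of Ravi and Sinha [19] for minimum *k*-cut has two parts. The first solves a Lagrangean relaxation and obtains two nested edge sets, one creating too few components and the other too many. This part needs only the submodularity of the rank function, so it works in every matroid.

The second part interpolates between the two sets by cutting off the cheapest shores. It uses the fact that an edge has two ends. A general matroid has no vertices, and it is not clear what should replace the shores or when a replacement exists. We settle this question, up to constant factors, for all minor-closed classes.

### 1.1. Problem definition

Let $M$ be a matroid on a finite set $E$, with rank function $r$ and weights $s:E\to\mathbb R_{\ge0}$. For $A\subseteq E$ put
$$\kappa(A)=r(M)-r(E\setminus A)+1 .$$
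In a connected graph, this counts the components left when $A$ is deleted. For $2\le k\le r(M)+1$, a *k-cut* is a set $A$ with $\kappa(A)\ge k$. Let $\operatorname{opt}(M,k)$ be the least weight of a $k$-cut. The Lagrangean lower bound is
$$\underline s(M,k)=\max_{b\ge0}\ \min_{A\subseteq E}\ \bigl[s(A)+b(k-\kappa(A))\bigr].\tag{1}$$
The inner minimization is the *attack problem*. The *gap* of a class $\mathcal M$ is the least $\alpha\le\infty$ such that $\operatorname{opt}(M,k)\le\alpha\,\underline s(M,k)$ for all $M\in\mathcal M$, all weights and all $k$.

### 1.2. Related work

Cunningham [6] solved the attack problem in graphs. It was applied to *k*-cut by Barahona [1] and by Ravi and Sinha [19]; see also Narayanan, Roy and Patkar [17]. Chekuri, Quanrud and Xu [3] identified (1) with the tree-packing bound, whose gap on $n$-vertex graphs is $2-2/n$. So the constant for graphs is settled.

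Joret and Vetta [14] studied the matroid problem under the name *rank reduction*. For $k=2$, the gap is the ratio of weighted cogirth to strength, a parameter considered by Karger [15]. Cong, Xu and Zhao [4,5] develop the algorithmic consequences of a bounded ratio, and in [5] they ask which matroids have one. Our contribution is the answer for minor-closed classes. We claim no novelty for the passage from $k=2$ to general $k$ (Lemma 4.2).

The closest earlier argument is that of Davies, Hatzel, Knauer, McCarty and Ueckerdt [7]. They find short circuits in matroids over a fixed finite field. To do so, they contract part of a basis and combine the linear density theorem of Geelen and Whittle [12] with Haussler's packing lemma [13]. The finite-field case of our theorem should be regarded as a weighted form of their result, and we borrow their idea of contracting part of a basis. However, when arbitrarily long lines are allowed, the number of points is no longer bounded in terms of the rank, and their argument does not apply. They leave even the unweighted non-representable problem open [7, Conjectures 6 and 8].

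Our structural step uses induction on the rank of round sets, an idea from [12], and the exponentially weighted covers of Geelen and Nelson [11]. It yields a covering bound of the kind predicted by the linear case of Geelen's growth rate conjecture (see [11]). This bound is only a tool here. We need it for all round sets, not just for single elements, so we prove it in full.

### 1.3. This paper: results and organization

Write $M(G)$ and $B(G)$ for the graphic and bicircular matroids of a graph $G$, and $M^*(G)$ and $B^*(G)$ for their duals. An edge set is independent in $B(G)$ when each of its components has at most one cycle.

**Theorem 1.1.** *For a minor-closed class $\mathcal M$ of matroids, the following are equivalent.*

(a) *The gap of $\mathcal M$ is finite.*

(b) *There is a constant $C$ such that, for every positive integer $p$, each member of $\mathcal M$ whose cocircuits all have at least $Cp$ elements has $p$ disjoint bases.*

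(c) *For some $t$, the class contains none of $U_{t,2t}$, $M^*(K_t)$ and $B^*(K_t)$.*

*If these conditions hold, a $k$-cut within a constant factor of (1) can be found in polynomial time, given rational weights and an independence oracle. The factor and the exponent depend only on $t$.*

*If they fail, then for every integer $\rho\ge24$ the class contains a matroid of rank at most $\rho$ for which, with unit weights,*
$$\operatorname{opt}(M,2)\ \ge\ \tfrac13\lfloor\log_2(\rho/3)\rfloor\cdot\underline s(M,2).$$

Section 2 collects preliminaries, and Section 3 proves the covering bound. Section 4 uses it to find the cheap cocircuits that replace shores, and gives the algorithm. Section 5 gives the lower bounds and completes the proof. It also shows that all three families are needed, that the order $\log\rho$ cannot be increased, and that Conjecture 8 of [7] follows.

## 2. Preliminaries

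### 2.1. Notation

We follow Oxley [18]. Sets $X,Y$ are *skew* if $r(X\cup Y)=r(X)+r(Y)$. If $I$ is independent and $x\in\operatorname{cl}(I)$, the *support* of $x$ is the unique minimal subset of $I$ that spans $x$.

Let $\operatorname{cog}(M,s)=\operatorname{opt}(M,2)$ be the least weight of a cocircuit. Define
$$\gamma(\mathcal M)=\sup\frac{\operatorname{cog}(M,s)\,r(M)}{s(E)},$$
where the supremum is over members of positive rank and nonzero weight functions. Averaging the choices $A=\emptyset$ and $A=E$ in (1), with coefficients $1-1/r(M)$ and $1/r(M)$, gives
$$\underline s(M,2)\le s(E)/r(M).\tag{2}$$

Most of the work takes place in the dual matroid, which we call $N$. When contracting in $N$, we keep the contracted elements as loops. The flats of $N/Z$ are then the flats of $N$ that contain $Z$.

### 2.2. Round sets and tied sets

A matroid is *round* if its ground set is not the union of two proper flats. Equivalently, it has no two disjoint cocircuits. For $R\ge1$, let $\mathcal N_R$ be the class of matroids with no round minor of rank greater than $R$.

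**Theorem 2.1** (Geelen and Kabell [10]). *For every $t$ there is an $R$ such that every matroid of rank greater than $R$ has two disjoint cocircuits or a minor isomorphic to $U_{t,2t}$, $M(K_t)$ or $B(K_t)$.*

Under condition (c), therefore, the duals of all members of $\mathcal M$ lie in a single class $\mathcal N_R$.

We need a relative form of roundness. A set $W$ *ties* a subset $X$ if, whenever two flats cover $W$, one of them contains $X$. We then call $X$ *tied* and call $W$ a *witness*. The set $X$ is *$m$-tied* if it has a witness of rank at most $m$. It is *round* if it ties itself. Singletons are round. A witness remains a witness when it is enlarged or when the matroid is contracted.

**Lemma 2.2.** *In a member of $\mathcal N_R$, every tied set has rank at most $R$.*

**Proof.** Extend a basis of the tied set $X$ to a basis of the matroid, and contract the added elements. The result has rank $r(X)$ and is spanned by a tied set, so it is round. □

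## 3. Structural properties

Fix $R$. We show that the round sets of a member of $\mathcal N_R$ are contained in linearly many round flats.

### 3.1. Supports and contractions

**Lemma 3.1.** *Let $I$ be independent in $N\in\mathcal N_R$, and let $p\ge2$. Form a graph $\Gamma$ on $I$ by joining two elements whenever they lie in a common support of size at most $p$. Then $\Gamma$ has at most $2^{p+R}|I|$ edges.*

**Proof.** First let $p=2$. We show that $\Gamma$ has no $K_{R+1}$ minor. By Mader's theorem [16], it then has at most $2^R|I|$ edges.

If $x$ has support $\{u,v\}$, then $u$ and $v$ are parallel in $N/x$. Moreover, $I-v$ is independent in $N/x$, and its graph contains the simple graph obtained from $\Gamma$ by contracting $uv$. So a $K_{R+1}$ minor would give, in a contraction of $N$, an independent set $I'$ of size $R+1$ in which every pair $\{u,v\}$ is the support of an element $x_{uv}$.

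Such a set is tied. Indeed, suppose flats $H_1,H_2$ cover $E$, with $u\in I'\setminus H_1$ and $v\in I'\setminus H_2$. Then $v\in H_1$ and $u\in H_2$, so neither flat contains $x_{uv}$, which is impossible. This contradicts Lemma 2.2.

For general $p$, contract each element of $I$ independently with probability $1/2$. Each edge of $\Gamma$ becomes a support of size two with probability at least $2^{-p}$. Apply the bound $2^R|I|$ and take expectations. □

An *$(h,m,d)$-family* is a finite list of $m$-tied sets of rank $h$ such that, for every $j$, each flat of rank $j$ contains at most $d^j$ members. Repeated members are allowed and are counted with multiplicity. The next lemma identifies the members that must be given up when an element is contracted.

**Lemma 3.2.** *Let $\mathcal F$ be an $(h,m,d)$-family in $N\in\mathcal N_R$, where $h\ge1$ and $d\ge3$. Put $m'=(d^R+1)m+1$, and let $e$ be a nonloop. Then the members $F$ for which $F+e$ is not $m'$-tied in $N$ form an $(h,m,d)$-family in $N/e$.*

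**Proof.** None of these members spans $e$, since otherwise $F+e$ would be $m$-tied. So they have rank $h$ in $N/e$, and they remain $m$-tied.

Suppose that a flat $Y$ of rank $j$ in $N/e$ contains a sublist $\mathcal G$ of $d^j+1$ of them. Choose $j$ least; clearly $j\ge1$. Then
$$\text{each proper subflat of $Y$ containing $e$ contains at most $d^{j-1}$ members of $\mathcal G$.}\tag{3}$$
If two flats of $N/e$ cover $E$, one of them contains at least half of $\mathcal G$, and by (3) it contains $Y$. Thus $Y$ is tied in $N/e$, and $j\le R$.

Let $W$ consist of $e$ together with a witness of rank at most $m$ for each member of $\mathcal G$. Then $r(W)\le m'$. For $F\in\mathcal G$, the set $W$ does not tie $F+e$. So there are flats $H_1,H_2$ of $N$ that cover $W$, neither of which contains $F+e$. Say $e\in H_1$. Then $F\not\subseteq H_1$, so $F\subseteq H_2$, and hence $e\notin H_2$.

Put $Y_F=Y\cap H_2$. This flat contains $F$ and has rank at most $j$ in $N$. By (3), applied to $Y\cap H_1$, it contains all but at most $d^{j-1}$ members of $\mathcal G$.

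Since $Y_F$ contains at most $d^j$ members, some $F'\in\mathcal G$ is not contained in it. Then $Y_F\cap Y_{F'}$ has rank at most $j-1$. But it contains at least $d^j+1-2d^{j-1}>d^{j-1}$ members, a contradiction. □

### 3.2. Counting tied sets

**Theorem 3.3.** *For integers $h,m\ge1$ and $d\ge3$, there is an integer $\lambda=\lambda_R(h,m,d)\ge1$ such that every $(h,m,d)$-family in a matroid $N\in\mathcal N_R$ has at most $\lambda\,r(N)$ members.*

**Proof.** We use downward induction on $h$, for all $m$ and $d$ at once. For $h>R$, the family is empty by Lemma 2.2. Let $h\le R$. By increasing $m$, we may assume that $m\ge\max(h,2)$.

Take $m'$ from Lemma 3.2, and put $\lambda'=\lambda_R(h+1,m',2d)$. Define
$$K=16m^2,\qquad q=\frac1{1024m^2K},\qquad \pi=\frac{q^{m^2}}8,\qquad D=\Bigl\lceil \frac{2^{m^2+R+2}K}{\pi}\Bigr\rceil .$$
Choose an integer $\lambda>\max\{8\lambda',\,32m,\,2d^{2mK(D+1)}/\pi\}$.

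Take a counterexample $(N,\mathcal F)$ of least rank $\rho$. Then $\rho\ge1$, and we may assume that $|\mathcal F|=\lambda\rho+1\le2\lambda\rho$. Minimality has two consequences.

(i) A proper flat $Z$ contains at most $\lambda r(Z)$ members. To see this, extend a basis of $Z$ to a basis of $N$ and contract the added elements. The members inside $Z$ form an $(h,m,d)$-family in the resulting matroid of rank $r(Z)$.

(ii) For every nonloop $e$, the set $F+e$ is $m'$-tied for more than $\lambda$ members $F$. This follows from Lemma 3.2.

*Step 1: outside a small flat, every element is spanned by many members.* Call a nonloop *heavy* if it lies in the closure of at least $\lambda/2$ members, and *light* otherwise. Let $J$ be a maximal independent set of light elements.

List the $m'$-tied sets $F+e$ with $F\in\mathcal F$ and $e\in J\setminus\operatorname{cl}(F)$. By (ii), the list has at least $\lambda|J|/2$ entries. A flat of rank $j$ contains at most $jd^j\le(2d)^j$ of them, so the list is an $(h+1,m',2d)$-family. Hence
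$$|J|\le2\lambda'\rho/\lambda\le\rho/4.$$
Every element outside $Z_0=\operatorname{cl}(J)$ is heavy.

*Step 2: a small set spans most witnesses.* For each member $F$, fix a witness $W_F$ of rank at most $m$, and a basis of $W_F$ in $N/Z_0$. This basis consists of at most $m$ heavy elements.

Sample the members independently with probability $32m/\lambda$. Call $F$ *covered* if each element of its chosen basis lies in the closure of a sampled member. The probability that $F$ is not covered is at most $m\exp(-16m)\le1/16$. The expected sample size is at most $64m\rho$. By Markov's inequality, some sample of at most $128m\rho$ members covers at least three quarters of $\mathcal F$.

Let $X$ be the union of one basis of each sampled member, so $|X|\le128m^2\rho$. For every covered $F$ there is a set $S_F\subseteq X$ with
$$|S_F|\le m^2,\qquad W_F\subseteq\operatorname{cl}(Z_0\cup S_F).$$
Put $S_F=\emptyset$ for the other members. For every member, put $F^+=F\cup S_F$.

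*Step 3: a balancing contraction.* Choose a flat $Z\supseteq Z_0$ that minimizes
$$K\lambda\,r(Z)+\sum_{F\in\mathcal F}r_{N/Z}(F^+).$$
The sum is always at most $2\lambda\rho\cdot2m^2=K\lambda\rho/4$. Comparing $Z$ with $Z_0$ therefore gives $r(Z)\le\rho/2$.

Write $N'=N/Z$, with rank function $r'$. For any set $Y$, comparing $Z$ with $\operatorname{cl}(Z\cup Y)$ gives
$$\#\{F:\ F^+\text{ is not skew to $Y$ in }N'\}\le K\lambda\,r'(Y).\tag{4}$$

Now let $Y\subseteq E\setminus Z$, and take a basis of $Y$ in $N$. Its elements are heavy, and each member spans at most $m$ of them. So at least $\lambda r(Y)/(2m)$ members span an element of $Y$. None of these members is skew to $Y$ in $N'$. By (4),
$$r(Y)\le2mK\,r'(Y)\qquad\text{for all }Y\subseteq E\setminus Z.\tag{5}$$

Let $\mathcal G$ consist of the covered members that are not contained in $Z$. By (i), $|\mathcal G|\ge\lambda\rho/4$.

*Step 4: many witnesses have small supports.* Form $X'\subseteq X$ by keeping each element independently with probability $q$. Call $F\in\mathcal G$ *good* if $S_F\subseteq X'$ and $S_F$ is skew to $X'\setminus S_F$ in $N'$.

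These two events are independent. The second holds whenever $F^+$ is skew to $X'$ in $N'$. By (4), the expected number of good members is at least
$$q^{m^2}\bigl(|\mathcal G|-K\lambda q|X|\bigr)\ge\pi\lambda\rho .$$
Fix an $X'$ with at least this many good members, and let $I$ be a basis of $X'$ in $N'$. From now on, supports are taken in $N'$ with respect to $I$.

If $F$ is good, skewness implies that $I\cap S_F$ spans $S_F$ in $N'$. Thus every element of $W_F$ has a support of size at most $m^2$.

*Step 5: counting the good members.* Let $\Gamma$ be the graph of Lemma 3.1 for $N'$, $I$ and $p=m^2$. Let $U$ be its set of vertices of degree greater than $D$. Then $|U|\le\pi\rho/(2K)$.

Good members have positive rank in $N'$. By (4), at most $\pi\lambda\rho/2$ of them are spanned by $U$ in $N'$. Each remaining good member $F$ has an element whose support contains some $u\in I\setminus U$.

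Let $Y_u$ be the set of all elements whose support contains $u$ and has size at most $m^2$. This set avoids $Z$, and in $N'$ it is spanned by $u$ and its neighbours. By (5),
$$r(Y_u)\le2mK(D+1).$$
The flats $\operatorname{cl}_N(Z\cup(I-u))$ and $\operatorname{cl}_N(Y_u)$ cover $W_F$. The first does not contain $F$, so the second does. There are at most $\rho$ choices of $u$, and therefore
$$\pi\lambda\rho/2\le\rho\,d^{2mK(D+1)}.$$
This contradicts the choice of $\lambda$. □

**Corollary 3.4.** *There is a constant $c=c(R)\ge1$ such that every $N\in\mathcal N_R$ has a collection of at most $c\,(r(N)+1)$ round flats, with every round set contained in one of them.*

**Proof.** If $r(N)=0$, take the single flat $E$. Otherwise, consider the collections of flats such that every round set lies in a member. Choose one that minimizes $\sum_Y3^{r(Y)}$. It has no member of rank zero, since such a member would be redundant.

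Each member is round. Otherwise it is the union of two proper subflats, and replacing it by these lowers the sum. Also, a flat of rank $j$ contains at most $3^j$ members, or it could replace them at lower cost.

By Lemma 2.2, all members have rank at most $R$. Those of rank $h$ form an $(h,R,3)$-family. So we may take $c=\sum_{h=1}^R\lambda_R(h,R,3)$. □

We call such a collection a *round cover*. Its flats have rank at most $R$, and their union is $E$.

## 4. Algorithm

### 4.1. A replacement for shores

**Theorem 4.1.** *For every $R$ there is a constant $C$ with the following property. Let $N\in\mathcal N_R$ have nullity $\nu=|E|-r(N)\ge1$, let $s$ be nonnegative weights, and let $B$ be any basis. Then some circuit has at most $R+1$ elements outside $B$ and has weight at most $Cs(E)/\nu$.*

**Proof.** We may assume that $s(E)>0$, and scale so that $s(E)=\nu$. Let $P$ be the set of elements outside $B$ of weight at most 2. Then $\nu/2\le|P|\le\nu$.

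Let $T$ be a sufficiently large integer depending only on $R$, and put $L=16(R+1)T$. Suppose that
$$\text{every circuit $Z\subseteq B\cup P$ with $|Z\cap P|\le R+1$ has $s(Z\cap B)>L$.}\tag{6}$$
We derive a contradiction, which proves the theorem with $C=L+2(R+1)$. Applying (6) to a fundamental circuit gives $\nu>L\ge T$.

For $V\subseteq B$, let $N_V=N/(B\setminus V)$. This matroid has rank $|V|$, and its rank function $r_V$ is nondecreasing in $V$. A circuit $Q\subseteq P$ of $N_V$ extends to a circuit $\widehat Q\subseteq Q\cup(B\setminus V)$ of $N$. Every element of $\widehat Q$ is spanned by the others, so
$$r_{V+w}(Y)=r_V(Y)+1\qquad\text{whenever }Q\subseteq Y\subseteq P\text{ and }w\in\widehat Q\cap B.\tag{7}$$

*Step 1: bounding the density of a large part of $P$.* Define
$$\Phi(V)=\max_{Y\subseteq P}\bigl(|Y|-T\,r_V(Y)\bigr)\in[0,\nu].$$
Choose $V\subseteq B$ to minimize $\Phi(V)+T|V|/2$. Comparison with the empty set gives $|V|\le2\nu/T$. So $N_V$ has a round cover $\mathcal C$ with $|\mathcal C|\le3c\nu/T$.

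Let $P_0\subseteq P$ maximize $|P_0|-2T\,r_V(P_0)$. For every $Y\subseteq P$, maximality and submodularity give
$$|P_0\setminus Y|\ge2T\bigl(r_V(P_0)-r_V(P_0\cap Y)\bigr)\ge2T\bigl(r_V(P_0\cup Y)-r_V(Y)\bigr).$$
Comparing $Y$ with $P_0\cup Y$, we obtain
$$|Y|-T\,r_V(Y)\le\Phi(V)-\tfrac12|P_0\setminus Y|.\tag{8}$$

Take a maximal collection $Q_1,\dots,Q_a$ of disjoint circuits of $N_V$ inside $P_0$, each of size at most $R+1$. Suppose some $w\in B\setminus V$ lies in more than $T$ of the sets $\widehat Q_i$. Then every $Y\subseteq P$ either contains one of the corresponding $Q_i$, or omits more than $T$ elements of $P_0$. Using (7) in the first case and (8) in the second, we get $\Phi(V+w)<\Phi(V)-T/2$. This contradicts the choice of $V$.

It follows from (6) that
$$aL\le\sum_i s(\widehat Q_i\cap B)\le T\nu.$$
By maximality of the collection, each flat of $\mathcal C$ contains at most $R$ elements of $P_0\setminus\bigcup_iQ_i$. Hence, for large $T$,
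$$|P_0|\le(R+1)a+R|\mathcal C|\le\frac{\nu}{16}+\frac{3cR\nu}{T}\le\frac\nu4 .$$

So $P_1=P\setminus P_0$ has at least $\nu/4$ elements. The choice of $P_0$ also gives $|Y|\le2T\,r_V(Y)$ for all $Y\subseteq P_1$. In particular, each flat of $\mathcal C$ contains at most $2TR$ elements of $P_1$.

*Step 2: breaking the remaining dependencies.* Let $\mathcal Q$ consist of the $(R+1)$-element subsets of $P_1$ that lie in a flat of $\mathcal C$. Then
$$|\mathcal Q|\le3c\nu(2TR)^{R+1}/T.$$

Enlarge $V$ in $R+1$ rounds. In each round, draw $\ell=\lceil\nu/\sqrt T\rceil$ elements independently, choosing $e$ with probability $s(e)/\nu$, and add those that lie in $B$. Let $V'$ be the final set. Then
$$|V'|+1\le(2R+5)\nu/\sqrt T.$$

Suppose $Y\in\mathcal Q$ is dependent in the current contraction at the start of a round. Choose a circuit $Q\subseteq Y$ of that contraction. By (6), the round misses $\widehat Q\cap B$ with probability at most $(1-L/\nu)^\ell\le\exp(-\sqrt T)$. If it does not miss, the rank of $Y$ increases, by (7). Therefore $Y$ is dependent in $N_{V'}$ with probability at most $(R+1)\exp(-\sqrt T)$.

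For large $T$, we can thus fix $V'$ so that at most $\nu/8$ members of $\mathcal Q$ are dependent in $N_{V'}$. Remove one element of each from $P_1$. This leaves a set $P_2$ with $|P_2|\ge\nu/8$.

A round flat of $N_{V'}$ is a round set in its contraction $N_V$, so it lies in a flat of $\mathcal C$. Any $R+1$ elements of $P_2$ in it would form a member of $\mathcal Q$, and so would be independent in $N_{V'}$. This is impossible, since the flat has rank at most $R$. Taking a round cover of $N_{V'}$ now gives
$$\frac\nu8\le|P_2|\le cR\,(|V'|+1)\le\frac{cR(2R+5)\nu}{\sqrt T},$$
which is false for large $T$. □

Now let $\mathcal M$ satisfy condition (c), and apply Theorem 4.1 to duals. For every $M\in\mathcal M$ of positive rank and every basis of $M$, some cocircuit meets that basis in at most $R+1$ elements and has weight at most $Cs(E)/r(M)$. In particular,
$$\gamma(\mathcal M)\le C.\tag{9}$$
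The algorithm below uses these cocircuits in place of the shores of [19].

> **Algorithm MkC**
>
> 1. Find a multiplier $b$ that attains (1).
> 2. Let $A^-\subseteq A^+$ be the least and greatest optimal attacks at $b$.
> 3. Put $M'=(M\setminus A^-)/(E\setminus A^+)$, on the ground set $A^+\setminus A^-$.
> 4. Repeat $k-\kappa(A^-)$ times: choose a basis of $M'$, and delete from $M'$ a cheapest cocircuit among those meeting the basis in at most $R+1$ elements.
> 5. Output $A^-$ together with the deleted elements.

### 4.2. Analysis

**Lemma 4.2.** *If a minor-closed class $\mathcal M$ has a member of positive rank, then its gap equals $\gamma(\mathcal M)$. Under condition (c), Algorithm MkC returns a $k$-cut of weight at most $C\,\underline s(M,k)$, in polynomial time for fixed $t$.*

**Proof.** By (2), the gap is at least $\gamma=\gamma(\mathcal M)$. Also $\gamma\ge1$, since $U_{1,1}\in\mathcal M$. Assume that $\gamma$ is finite.

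The attack objective is submodular, so its minimizers form a lattice, and $A^-$ and $A^+$ exist. As a function of $b$, the inner minimum in (1) has right derivative $k-\kappa(A^+)$. For $b>0$ it has left derivative $k-\kappa(A^-)$, while for $b=0$ we have $A^-=\emptyset$. Optimality of $b$ therefore gives $\kappa(A^-)\le k\le\kappa(A^+)$.

Put $j=k-\kappa(A^-)$ and $\Delta=\kappa(A^+)-\kappa(A^-)$. Then $\underline s(M,k)=s(A^-)+bj$. The matroid $M'$ has rank $\Delta$ and total weight $b\Delta$.

Delete a cheapest cocircuit from $M'$ a total of $j$ times. Each deletion lowers the rank by one, so together with $A^-$ we obtain a $k$-cut. Let $x_i$ be the weight deleted in the first $i$ steps. Then
$$x_{i+1}\le x_i+\theta_i(b\Delta-x_i),\qquad\text{where }\theta_i=\min\{1,\gamma/(\Delta-i)\}.$$
We show by induction that $x_i\le\gamma bi$. If $\gamma(i+1)\ge\Delta$, the inductive step follows from $x_{i+1}\le b\Delta$. Otherwise,
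$$x_{i+1}\le\gamma bi+\theta_ib(\Delta-\gamma i)\le\gamma b(i+1).$$
So the cut has weight at most $s(A^-)+\gamma bj\le\gamma\,\underline s(M,k)$. The same calculation applies to Algorithm MkC, with $C$ in place of $\gamma$.

The attack function has at most $r(M)$ breakpoints, so Steps 1 and 2 take polynomial time by parametric submodular minimization. In Step 4, the complement of each candidate cocircuit is spanned by a set obtained from the basis by removing at most $R+1$ elements and adding at most $R$. All candidates can therefore be listed with $|E|^{O(R)}$ oracle calls. □

## 5. Discussion and limits of the relaxation

### 5.1. Three families with unbounded gap

By a theorem of Erdős and Sachs [9], for every $g\ge3$ there is a simple cubic graph $G_g$ with girth at least $g$ and at most $2^{g+1}$ vertices.

**Proposition 5.1.** *Each of $U_{g,2g}$, $M^*(G_g)$ and $B^*(G_g)$ has rank at most $3\cdot2^g$, satisfies $|E|\le3r(M)$, and has no cocircuit with fewer than $g$ elements. With unit weights, each has $\operatorname{opt}(M,2)\ge g$ and $\underline s(M,2)\le3$.*

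**Proof.** The cocircuits of $U_{g,2g}$ have $g+1$ elements, and its other properties are immediate.

If $G_g$ has $n$ vertices, it has $3n/2\le3\cdot2^g$ edges. Both $M(G_g)$ and $B(G_g)$ have rank at most $n$, so their duals have rank at least $n/2$. Every circuit of either matroid contains a cycle of $G_g$. The last assertion follows from (2). □

**Proof of Theorem 1.1.** Suppose (c) holds. Then (9) and Lemma 4.2 give (a) and the algorithm.

For (b), we use Edmonds' theorem [8]: a matroid has $p$ disjoint bases if and only if $|A|\ge p(\kappa(A)-1)$ for every $A$. Suppose all cocircuits of $M\in\mathcal M$ have at least $Cp$ elements, and let $\kappa(A)>1$. The matroid $M/(E\setminus A)$ has rank $\kappa(A)-1$, and its cocircuits are cocircuits of $M$. So (9) gives $Cp\le C|A|/(\kappa(A)-1)$, as required.

Suppose (c) fails. Each of the three sequences in (c) is a chain under taking minors, so $\mathcal M$ contains one of them entirely. It then contains one of the three families of Proposition 5.1 for all $g$. These matroids have at most three disjoint bases, so both (a) and (b) fail. Taking $g=\lfloor\log_2(\rho/3)\rfloor$ gives the stated lower bound. □

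### 5.2. Sharpness

None of the three families can be dropped from (c), because the minors of each omit large members of the other two.

- Minors of uniform matroids are uniform, while $M^*(K_5)$ and $B^*(K_5)$ are not.
- Cographic matroids are binary, while $U_{2,4}$ and $B^*(K_4)\cong U_{2,6}$ are not.
- Minors of bicircular matroids are both gammoids and frame matroids. However, $M(K_4)$ is not a gammoid [18], and $U_{3,7}$ is not a frame matroid [20]. Dualizing gives the third case.

The order $\log\rho$ in Theorem 1.1 cannot be increased. A graph with $m$ edges and cycle rank $\nu\ge2$ has a cycle of length $O(m\log\nu/\nu)$ [2]. Subdividing edges and taking limits gives the same bound for nonnegative weights, with the total weight in place of $m$. By Lemma 4.2, the cographic matroids of rank at most $\rho$ therefore have gap $O(\log\rho)$.

### 5.3. Limitations of rounding inside an attack

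Ravi and Sinha also consider algorithms that choose their cut from the elements of optimal attacks [19, Section 5.4]. For two of our families, such algorithms are far from the true optimum as well as from the lower bound.

**Proposition 5.2.** *Let $\mathcal M$ be minor-closed and contain all $M^*(K_t)$ or all $B^*(K_t)$. Then it has instances of rank at most $\rho$, with $k=2$, in which every 2-cut contained in $A^+$ costs $\Omega(\log\rho)$ times the optimum.*

**Proof.** Take the corresponding unit-weight matroid $M$ of Proposition 5.1, and add a coloop $f$ of weight 7. The result is in $\mathcal M$, since it is a minor of the matroid of the same kind on the disjoint union of $G_g$ and $K_4$. The optimum is at most 7.

At an optimal multiplier $b$, the choice $A=E(M)$ in (1) gives $0\le3r(M)+b(1-r(M))$. Since $r(M)\ge2$, we have $b\le6$. So no optimal attack contains $f$. Every 2-cut that avoids $f$ costs at least $g$, and the rank is at most $3\cdot2^g+1$. □

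### 5.4. Comparison with the finite-field case

The unweighted case of (9) removes the representability assumption from the theorem of Davies et al., in the form that they conjectured [7, Conjecture 8].

**Corollary 5.3.** *For each $t\ge2$, the nonempty cosimple matroids with no minor isomorphic to $U_{t,t+2}$, $M(K_t)$, $M^*(K_t)$ or $B(K_t)$ have bounded girth.*

**Proof.** The dual $M$ of such a matroid is simple and has no $U_{2,t+2}$ or $M(K_t)$ minor. The theorem of Geelen and Whittle [12] states that every such matroid satisfies $|E|\le a\,r(M)$, for a constant $a=a(t)$.

Since $U_{t,2t}$ has a $U_{2,t+2}$ minor, $M$ also has none of the three minors in (c). By (9), it has a cocircuit with at most $Ca$ elements. □

## 6. Conclusion

Among minor-closed classes, uniform matroids, cographic matroids and duals of bicircular matroids are the only obstructions to a constant-factor Lagrangean bound for *k*-cut. No such class has a gap that is unbounded but grows more slowly than the logarithm of the rank.

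The constant $C$ from our proof is very large. Uniform matroids show that it must grow at least linearly in $t$, and its true order remains open. It would also be interesting to characterize the classes that retain the factor 2 of the graphic case.
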